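# A Short Proof of Stable Recovery for Distributed Compressed Sensing with Packet Erasures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the radii for basis pursuit denoising that Lindberg, Graell i Amat, and Wymeersch derived for sensor networks that compress by clustering or by average consensus and lose packets on the way to the sink. In both schemes, the perturbation at the sink is the Gaussian measurement matrix applied to one vector that is independent of it. Each radius therefore follows from computing a single squared length. The argument removes the approximations of the original proofs and gives a smaller radius for consensus.

## I. Introduction

A large sensor network can save bandwidth by forming random projections of its data internally and letting only a few nodes report to a sink. The sink recovers the signal by basis pursuit denoising (BPDN). To do so, it needs a radius $\varepsilon$ that covers the effects of observation noise, incomplete local processing, and lost packets.

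Random projections were computed by gossiping in [2]. Noise that enters before the measurement matrix is studied in [3], and erasures of individual measurements in [5]. The closest work is that of Lindberg, Graell i Amat, and Wymeersch [1], who give one radius for clustering and one for consensus. For clustering, they add up covariance matrices node by node. For consensus, they analyze each measurement using a finite-population variance formula, an approximate inverse moment, a convergence rate, and an estimate of the initial disagreement. Both proofs then treat the perturbation as Gaussian. We know of no later proof of these results.

In this paper, we factor out the measurement matrix before computing anything. What remains is the length of one vector, because a Gaussian matrix multiplies lengths by an independent scaled chi variable. This last fact is standard; see, e.g., [4]. Our contributions are:

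- A short derivation of both radii of [1]. Its thirty numbered proof equations are replaced by (12) for clustering and (13)–(15) for consensus. We also obtain a smaller consensus radius.
- A proof of the Gaussian confidence level that [1] assumes, valid when many packets are sent, and examples showing that it can fail otherwise.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The all-one vector is $\mathbf 1$, and $\boldsymbol\Pi=\mathbf I_N-\mathbf 1\mathbf 1^{\mathsf T}/N$. We write $U=O_P(a)$ if $U/a$ is bounded in probability.

## II. System Model

We use the model of [1].

### A. Sensor and Network Model

There are $N\ge2$ nodes at unit spacing on a line, with communication range $R$. They observe $\mathbf z=\mathbf x+\mathbf n$, where $\mathbf n\sim\mathcal N(\mathbf 0,\sigma_n^2\mathbf I_N)$. Node $k$ forms $\mathbf a_kz_k$, where $\mathbf a_k$ is column $k$ of an $M\times N$ matrix $\mathbf A$ with i.i.d. $\mathcal N(0,1/M)$ entries.

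After local processing, $L\le N$ nodes each send one packet. Packets are erased independently with probability $p<1$, and we condition on at least one arriving. The number $\tilde L$ of arrivals then has mean

$$\bar L=\frac{L(1-p)}{1-p^L}.\tag{1}$$

The matrix, the noise, the choice of senders, and the erasures are independent.

### B. Signal Model

The signal $\mathbf x\in\mathbb R^N$ is deterministic, and $\mathbf{Tx}$ is $K$-sparse, where $\mathbf T$ is the unitary discrete Fourier transform. We set $E_X=\|\mathbf x\|^2$ and $\mathsf{SNR}=E_X/(N\sigma_n^2)$.

## III. Compressed Sensing Background

### A. Recovery and Performance Measure

From its received vector $\hat{\mathbf y}$, the sink computes $\mathbf x^\star=\mathbf T^{-1}\boldsymbol\theta^\star$, where $\boldsymbol\theta^\star$ solves

$$\min\|\boldsymbol\theta\|_1\quad\text{subject to}\quad\|\mathbf{AT}^{-1}\boldsymbol\theta-\hat{\mathbf y}\|\le\varepsilon.\tag{2}$$

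Like [1], we start from the standard BPDN bound. Suppose that $\mathbf{AT}^{-1}$ has restricted isometry constant $\delta_{2K}<\sqrt2-1$. Then, for a constant $C_1$ depending only on $\delta_{2K}$ [6, Thm. 6.12],

$$\|\hat{\mathbf y}-\mathbf{Ax}\|\le\varepsilon\quad\Longrightarrow\quad\|\mathbf x-\mathbf x^\star\|\le C_1\varepsilon.\tag{3}$$

The task is therefore to control the outage probability $P_{\rm out}=\Pr\{\|\hat{\mathbf y}-\mathbf{Ax}\|>\varepsilon\}$. Radii are expressed through

$$\varepsilon_{\rm ref}=\tau\sigma_n\sqrt N,\qquad \tau=1-\frac1{4M}+\lambda\sqrt{\frac1{2M}-\frac1{8M^2}},\tag{4}$$

where $\lambda\ge0$ sets the confidence level. Let $G$ be a $\chi_M$ variable divided by $\sqrt M$. The radius $\varepsilon_{\rm ref}$ is designed for a white Gaussian perturbation of energy $N\sigma_n^2$, for which $P_{\rm out}=\Pr\{G>\tau\}$.

The theorems of [1] state no numerical value for $P_{\rm out}$, and their proofs use approximations for large $N$ and $L$. We make the conclusion precise by saying that a radius *guarantees stable recovery* if it has both of the following properties.

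- **(G1)** In every network, $P_{\rm out}\le2/\tau^2$. Thus any desired confidence is reached by a $\lambda$ that depends only on that confidence and on $M$.
- **(G2)** If $p$ and $\mathsf{SNR}$ are fixed and $KM/L\to0$, then $P_{\rm out}\le\Pr\{G>\tau\}+o(1)$. All other parameters may vary arbitrarily.

Property (G2) is the Gaussian confidence level underlying [1]. Section VI-B shows that the condition on $L$ cannot simply be dropped.

### B. Reduction to One Vector

**Lemma 1.** *Let $\hat{\mathbf y}-\mathbf{Ax}=\mathbf{Av}$ with $\mathbf v$ independent of $\mathbf A$, and let $\varepsilon\ge\tau s$ for a deterministic $s>0$. Then (G1) holds if*

$$\mathbb E\|\mathbf v\|^2\le2s^2,\tag{5}$$

*and (G2) holds if, in the limit considered there,*

$$\|\mathbf v\|^2\le s^2\big(1+O_P(\eta)\big),\qquad\eta=\sqrt{K/L}.\tag{6}$$

*Proof.* Given $\mathbf v$, the entries of $\mathbf{Av}$ are i.i.d. $\mathcal N(0,\|\mathbf v\|^2/M)$. Hence $\|\mathbf{Av}\|$ is distributed as $\|\mathbf v\|G$, with $G$ independent of $\mathbf v$. Since $\mathbb EG^2=1$, Markov's inequality gives (G1).

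With $a=M/2$, the density of $\log G^2$ has maximum $a^ae^{-a}/\Gamma(a)$, which is at most $\sqrt M$ by Stirling's bound. So, for any $\gamma>0$,

$$P_{\rm out}\le\Pr\{\|\mathbf v\|^2>(1+\gamma)s^2\}+\Pr\{G>\tau\}+\gamma\sqrt M.$$

Because $\eta\sqrt M\to0$, we can choose $\gamma$ with $\gamma/\eta\to\infty$ and $\gamma\sqrt M\to0$. This gives (G2). ∎

## IV. Linear Projections using Clustering

### A. Cluster Operation

The nodes are partitioned into $L=\lceil N/(2R+1)\rceil$ clusters of at most $2R+1$ nodes. Each cluster sends the sum of its vectors $\mathbf a_kz_k$. The sink obtains $\hat{\mathbf y}$ by adding the packets that arrive.

### B. Reconstruction Performance

**Theorem 1** ([1, Thm. 1]). *For clustering, stable recovery is guaranteed by*

$$\varepsilon=\varepsilon_{\rm ref}\sqrt{1-\left(1-\frac{1-p}{1-p^{\lceil N/(2R+1)\rceil}}\right)(1-\mathsf{SNR})}.\tag{7}$$

Appendix A contains the proof.

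## V. Linear Projections using Consensus

### A. Consensus Operation

Let $\mathbf P=\mathbf I_N-\xi\mathbf L$, where $\mathbf L$ is the graph Laplacian and $\xi$ is the step size. Then $\mathbf P$ is symmetric and $\mathbf{P1}=\mathbf 1$. Denote its eigenvalues by $1=\mu_1\ge\mu_2\ge\dots\ge\mu_N$.

As required in [1, Eq. (24)], the step size is such that $|\mu_N|\le\mu_2$. This holds for $0<\xi\le1/(4R)$ and for the optimal step size. For any other convergent step size, read $\mu_2$ as $\max(\mu_2,|\mu_N|)$ throughout.

Put $\mathbf Z=\operatorname{diag}(\mathbf z)$. The nodes initially hold the columns of $\mathbf{AZ}$, and after $I$ iterations they hold the columns of $\mathbf{AZP}^I$. A uniformly random set of $L$ nodes transmits. The sink multiplies the average of the received packets by $N$. If $\mathbf b\in\{0,1\}^N$ marks the nodes whose packets arrive, then

$$\hat{\mathbf y}=\frac N{\tilde L}\,\mathbf{AZP}^I\mathbf b.\tag{8}$$

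### B. Reconstruction Performance

**Theorem 2** ([1, Thm. 2], strengthened). *For consensus, stable recovery is guaranteed by*

$$\varepsilon=\varepsilon_{\rm ref}\left(1+\mu_2^I\sqrt{(1+\mathsf{SNR})\Phi}\right),\tag{9}$$

*where, with $\bar L$ from (1),*

$$\Phi=\frac N{\bar L}\cdot\frac{N-\bar L}{N-1}.\tag{10}$$

*It is also guaranteed by the smaller radius*

$$\varepsilon'=\varepsilon_{\rm ref}\sqrt{1+\mu_2^{2I}(1+\mathsf{SNR})\Phi}.\tag{11}$$

Equations (9) and (10) are exactly the radius of [1]. Appendix B contains the proof, which applies to any connected graph.

## VI. Results and Discussion

### A. Cost-Delay Tradeoff

To keep the radius below $\nu\varepsilon_{\rm ref}$, formula (9) requires $\mu_2^{2I}(1+\mathsf{SNR})\Phi\le(\nu-1)^2$. With (11), the right-hand side becomes $\nu^2-1$. For the threshold $\nu=1.1$ used in [1], this is $21$ times larger, so fewer iterations or fewer packets suffice.

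### B. Limits of the Gaussian Confidence Level

A large $N$ alone does not give the conclusion of (G2) for either radius of [1]. In the following examples, $\mathbf x$ is constant, $\lambda$ is fixed, and $N,M\to\infty$. Then $G/\tau\to1$ in probability, and $\Pr\{G>\tau\}$ tends to the standard normal tail at $\lambda$. That tail is arbitrarily small for large $\lambda$, so it suffices to bound $\liminf P_{\rm out}$ below by a positive constant independent of $\lambda$. We use $\mathbf v$ and $s$ from the appendices.

*Clustering.* Take two equal clusters, and fix $p>0$ and $\mathsf{SNR}>1$. One packet is lost with probability $2p/(1+p)$. On that event, in probability,

$$\frac{\|\mathbf v\|^2}{N\sigma_n^2}\to1+\frac{\mathsf{SNR}-1}2>1+\frac{p\,(\mathsf{SNR}-1)}{1+p}=\frac{s^2}{N\sigma_n^2}.$$

Hence $\liminf P_{\rm out}\ge2p/(1+p)$.

*Consensus.* Fix $L$, $I$, $R$, $p$, and $\mathsf{SNR}$. The vector $\mathbf d=(N/\tilde L)\mathbf P^I\mathbf b$ sums to $N$ and has at most $m=L(2RI+1)$ nonzero entries, so some $d_k\ge N/m$. Given $\mathbf b$, the entry $v_k=d_kz_k-x_k$ is Gaussian with standard deviation at least $\sigma_nN/m$. Since $\Phi\le N$, the radius (9) satisfies $\varepsilon/\tau\le\sigma_nN(1+\sqrt{1+\mathsf{SNR}})$. Thus $\Pr\{\|\mathbf v\|>2\varepsilon/\tau\}\ge c$ for some $c>0$ depending only on $m$ and $\mathsf{SNR}$. Hence $\liminf P_{\rm out}\ge c$.

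## VII. Conclusion

Clustering and consensus both reweight the observations before the measurement matrix acts. The radii of [1] follow from the length of the resulting error vector. They give a uniform outage bound in every finite network, and they achieve the Gaussian confidence level when $L$ is large compared with $KM$.

## Appendix A: Proof of Theorem 1

We have $\hat{\mathbf y}-\mathbf{Ax}=\mathbf{Av}$, where $v_k=n_k$ if the packet of the cluster of node $k$ arrives, and $v_k=-x_k$ otherwise. This vector is independent of $\mathbf A$. Each packet arrives with probability $\bar L/L$, so

$$\mathbb E\|\mathbf v\|^2=\frac{\bar L}LN\sigma_n^2+\Big(1-\frac{\bar L}L\Big)E_X=:s^2.\tag{12}$$

Thus (5) holds, and $\tau s$ is the radius (7). Appendix C checks (6), and Lemma 1 completes the proof. ∎

## Appendix B: Proof of Theorem 2

Set $\mathbf h=(N/\tilde L)\mathbf b-\mathbf 1$ and $\mathbf Q=\mathbf P^I\boldsymbol\Pi$. The matrix $\mathbf Q$ is symmetric, with $\|\mathbf Q\|=\mu_2^I$. Since $\mathbf{P1}=\mathbf 1$ and $\mathbf h\perp\mathbf 1$, (8) gives

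$$\hat{\mathbf y}-\mathbf{Ax}=\mathbf{Av},\qquad\mathbf v=\mathbf n+\mathbf{ZQh},\tag{13}$$

with $\mathbf v$ independent of $\mathbf A$.

Condition on $\mathbf n$ and $\tilde L$. The entries of $\mathbf h$ are exchangeable and sum to zero. Hence $\mathbf h$ has mean zero and covariance $\varphi\boldsymbol\Pi$ for a scalar $\varphi$. Taking traces gives $\varphi=\|\mathbf h\|^2/(N-1)=\frac N{\tilde L}\cdot\frac{N-\tilde L}{N-1}$. Therefore

$$\mathbb E\{\|\mathbf v\|^2\mid\mathbf n,\tilde L\}=\|\mathbf n\|^2+\varphi\|\mathbf{ZQ}\|_F^2\le\|\mathbf n\|^2+\varphi\mu_2^{2I}\|\mathbf z\|^2.\tag{14}$$

Define $s^2=N\sigma_n^2\big(1+\mu_2^{2I}(1+\mathsf{SNR})\Phi\big)$. This is the right-hand side of (14) with $\|\mathbf n\|^2$, $\|\mathbf z\|^2$, and $\tilde L$ replaced by their means. Moreover, $\tau s=\varepsilon'\le\varepsilon$.

Since $\varphi$ and $\mathbf z$ are independent, (5) follows once we show $\mathbb E\varphi\le2\Phi$. We use the classical shift $\frac{L+1}{\ell+1}\binom L\ell=\binom{L+1}{\ell+1}$ (cf. [7]):

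$$\mathbb E\frac{L+1}{\tilde L+1}=\frac{\Pr\{\mathrm{Bin}(L+1,1-p)\ge2\}}{(1-p)(1-p^L)}\le\frac{(1-p^L)^2}{(1-p)(1-p^L)}=\frac L{\bar L}.\tag{15}$$

The inequality holds because two successes in $L+1$ trials require two independent waiting times to be at most $L$ each. As $\frac{N+1}{L+1}\le\frac NL$, (15) gives $\mathbb E\frac{N+1}{\tilde L+1}\le\frac N{\bar L}$. Subtracting one gives $\mathbb E\frac{N-\tilde L}{\tilde L+1}\le\frac{N-\bar L}{\bar L}$. Finally, $1/\tilde L\le2/(\tilde L+1)$ yields $\mathbb E\varphi\le2\Phi$.

Appendix C checks (6), and Lemma 1 completes the proof. ∎

## Appendix C: Verification of (6)

This appendix is needed only for (G2). It justifies the Gaussian step that [1] assumes.

Scale so that $\sigma_n=1$. Implied constants may depend on $p$ and $\mathsf{SNR}$. Note that $L\to\infty$ and $N^{-1/2}\le L^{-1/2}\le\eta$. Fourier sparsity and the Cauchy–Schwarz inequality give $x_k^2\le KE_X/N$, so

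$$\sum_kx_k^4=O(KN),\qquad\sum_k\mathbb Ez_k^4=O(KN).\tag{16}$$

### A. Clustering

First omit the conditioning on $\tilde L\ge1$. The clusters then contribute independently to $\|\mathbf v\|^2$. Since $2R+1=O(N/L)$, Cauchy–Schwarz within each cluster and (16) give

$$\operatorname{Var}\|\mathbf v\|^2\le(2R+1)\sum_k\mathbb Ev_k^4=O(\eta^2N^2).$$

The mean is $s^2+O(Np^L)$, and $s^2\ge(1-p)N$, so Chebyshev's inequality gives (6). The conditioning removes an event of probability $p^L\to0$ and therefore preserves (6). ∎

### B. Consensus

We need one variance bound. It is a form of the classical join-count computation [8], [9].

**Lemma 2.** *Let $\mathbf b$ be uniform among the vectors in $\{0,1\}^N$ with $\ell\ge1$ ones. If $\mathbf B$ is symmetric and $\mathbf{B1}=\mathbf 0$, then $\operatorname{Var}(\mathbf b^{\mathsf T}\mathbf{Bb})\le(\ell/N)\|\mathbf B\|_F^2$.*

*Proof.* Subtracting $\frac{\operatorname{tr}\mathbf B}{N-1}\boldsymbol\Pi$ from $\mathbf B$ shifts the form by a constant and does not increase $\|\mathbf B\|_F$. So assume $\operatorname{tr}\mathbf B=0$. For a pair $e=\{i,j\}$ of distinct nodes, put $B_e=B_{ij}$ and $c_e=(b_i-b_j)^2$. The zero row sums give $\mathbf b^{\mathsf T}\mathbf{Bb}=-\sum_eB_ec_e$ and $\sum_{e\ni i}B_e=-B_{ii}$, and hence $\sum_eB_e=0$.

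Let $\beta=\frac{\ell(N-\ell)}{N(N-1)}\le\ell/N$. The moment $\mathbb Ec_ec_f$ equals $2\beta$ if $e=f$, equals $\beta$ if $|e\cap f|=1$, and has a common value $\kappa\in[0,2\beta]$ for disjoint pairs. In all three cases it equals $\kappa+(\beta-\kappa)|e\cap f|+\kappa\,\mathbb I\{e=f\}$. Summing against $B_eB_f$ gives

$$\mathbb E(\mathbf b^{\mathsf T}\mathbf{Bb})^2=(\beta-\kappa)\sum_iB_{ii}^2+\kappa\sum_eB_e^2\le\beta\|\mathbf B\|_F^2.\qquad∎$$

Now put $r=\mu_2^{2I}N/L$. Since $1+\Phi\ge N/L$ and $\mu_2\le1$, we have $s^2\ge N\max(1,r)$.

By Chebyshev's inequality, $\|\mathbf n\|^2$ and $\|\mathbf z\|^2$ are within $O_P(\sqrt N)$ of their means, and $\tilde L=\bar L+O_P(\sqrt L)$. Thus $\varphi=\Phi+O_P(NL^{-3/2})$, where $\Phi=O(N/L)$. The right-hand side of (14) is therefore $s^2(1+O_P(\eta))$.

It remains to bound the deviation of $\|\mathbf v\|^2$ from its conditional mean. Given $\mathbf n$ and $\tilde L$, only two terms are random.

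- The cross term $2\mathbf n^{\mathsf T}\mathbf{ZQh}$ has conditional variance at most $4\varphi\mu_2^{2I}\sum_kz_k^2n_k^2=O_P(rN)$.
- The term $\|\mathbf{ZQh}\|^2$ equals $(N/\tilde L)^2\,\mathbf b^{\mathsf T}\mathbf{QZ}^2\mathbf{Qb}$. By Lemma 2 and (16), its conditional variance is at most $(N/\tilde L)^3\mu_2^{4I}\sum_kz_k^4=O_P(\eta^2r^2N^2)$.

Both variances are $O_P(\eta^2s^4)$, so the conditional Chebyshev inequality gives (6). ∎
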